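# Self-Generated Exploration in Foresighted Bandits with Interference: Exact Regret Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards depend on the average of recent actions, a foresighted policy must learn the interference effect. A long interference window makes this hard, because the average is nearly collinear with the intercept. The FRONT method of Xiang, Wang and Cai (2025) guards against this with force pulls. We ask what happens without them. For a window of length $t^\alpha$, Gaussian noise and overlapping contexts, we prove that the greedy rule and Thompson sampling are both consistent and have the same worst-case regret exponent,
$$\min\{\alpha,\ (1+\alpha)/3,\ 1-\alpha/2\}.$$
The exponent is not monotone. It peaks at $3/5$ when $\alpha=4/5$ and returns to $1/2$ for linear windows. The cause is an instability: the delay of a long window makes estimation errors oscillate and grow, and these oscillations explore. We also determine the almost sure exponents at almost every parameter, for every $\alpha\ne3/4$.

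## 1 Introduction

Contextual bandits usually treat an action as affecting one individual. In pricing or vaccine promotion it also affects those who arrive later. Xiang, Wang and Cai (2025) describe this by a reward term $\gamma\kappa_t$, where $\kappa_t$ is a weighted average of past actions. Their foresighted policy FRONT shifts the treatment threshold by the estimated effect on later outcomes. It explores by occasional coin tosses, and by runs of force pulls whenever the design becomes ill conditioned.

In their simulations with growing windows, FRONT never triggers a force pull. This raises a question: **can a foresighted policy learn the interference effect from its own errors, and at what cost?** Independent randomization is averaged out by a long window. An error in the estimate of $\gamma$, however, shifts many consecutive actions, and so eventually moves $\kappa_t$.

Work on bandits with interference or reference effects has concentrated on designing exploration (den Boer and Keskin, 2022; Xu, Lu and Song, 2024; Wang et al., 2026). For FRONT, the available bounds assume an eigenvalue condition and contain the number of force pulls as an unevaluated term. The best of them that does not use $\sqrt T$-consistency is $T^{7/10}$ plus that number. Section 3.2 explains why $\sqrt T$-consistency is unavailable in our setting.

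Learning without exploration has a separate literature. Diverse contexts can make greedy policies efficient (Bastani, Bayati and Khosravi, 2021), and there are recent positive results in adaptive control (Liu, 2026; Vignola, Zeilinger and Lee, 2026). When a chosen regressor competes with an unknown intercept, greedy learning can stop at a wrong value (Lai and Robbins, 1982; Keskin and Zeevi, 2018). The closest result is that of Kaji, Kandori and Yamamoto (2026). They show that smooth Bayesian rules generically fail with probability one when the regressor responds to the estimate immediately and without noise. Resampling at every round is also known to defeat Thompson sampling in some dynamic environments (Ortega and Braun, 2013). These results do not cover a regressor with vanishing noise and growing delay.

We make three contributions. *First*, we prove a polynomial lower bound on the information about $\gamma$, with no force pulls and no assumption on the realized design. It gives regret at most $T^{3/5+o(1)}$ for every power window. *Second*, we find the almost sure regret exponents at typical parameters. *Third*, we show that our bound has the exact worst-case exponent for every window.

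Section 2 gives the model, Section 3 the results, and Section 4 a remedy and the limitations. Proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Framework

Contexts $x_t$ are i.i.d., and the feature vector $\phi_t=\phi(x_t)\in\mathbb R^d$ has first coordinate one. Action $a_t\in\{0,1\}$ yields
$$y_t=(1-a_t)\phi_t^\top\beta_0+a_t\phi_t^\top\beta_1+\gamma\kappa_t+e_t,\qquad \kappa_t=\sum_{s<t}w_{ts}a_s .$$
The weights are $w_{ts}=\mathbb I\{t-g(t)\le s<t\}/g(t)$. The window is $g(t)=\lfloor\rho t^\alpha\rfloor$, truncated to $[1,t-1]$, and $\kappa_1=0$. Here $0<\alpha\le1$ and $\rho>0$, with $\rho<1$ if $\alpha=1$.

Put $\theta=(\beta_0,\beta_1,\gamma)$, $\Delta=\beta_1-\beta_0$ and $\zeta_t=\sum_{s>t}w_{st}$. The foresighted oracle plays $a_t^*=\mathbb I\{\phi_t^\top\Delta+\zeta_t\gamma\ge0\}$. Following Xiang, Wang and Cai, the consequential regret is
$$R_2(T)=\mathbb E_\theta\sum_{t\le T}|\phi_t^\top\Delta+\zeta_t\gamma|\,\mathbb I\{a_t\ne a_t^*\}.\tag{1}$$
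The parameter lies in $\Theta=\{|\beta_0|\le\Gamma,\ \Delta\in\mathcal D,\ |\gamma|\le\Gamma\}$, where $\Gamma>0$ and $\mathcal D$ is compact and convex with nonempty interior.

### 2.2 Policies without Force Pulls

Let $u_t=((1-a_t)\phi_t,\ a_t\phi_t)$ and $z_t=(u_t,\kappa_t)$. In place of a warm-up we use a unit ridge:
$$\Lambda_t=I+\sum_{s\le t}z_sz_s^\top,\qquad \hat\theta_t=\Lambda_t^{-1}\sum_{s\le t}z_sy_s,\qquad V_t=1/(\Lambda_t^{-1})_{\gamma\gamma}.$$
We call $V_t$ the *information* about $\gamma$.

Let $\Pi$ be the projection onto $\mathcal D$. Let $\psi$ be a soft projection onto $[-\Gamma,\Gamma]$: a $C^2$ function equal to the identity on that interval, with $|\psi|\le\Gamma+1$, bounded $\psi''$, and $c/(1+m^2)\le\psi'(m)\le1$. Fix $\nu\ge0$. At time $t$, draw $\tilde\theta_t\sim\mathcal N(\hat\theta_{t-1},\nu^2\Lambda_{t-1}^{-1})$ and play
$$a_t=\mathbb I\{\phi_t^\top\Pi\tilde\Delta_t+\zeta_t\psi(\tilde\gamma_t)\ge0\}.\tag{2}$$
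With probability $\epsilon_t\le1/2$, replace this action by a fair coin toss, where $\epsilon_t=O(t^{-1/2}\log^Ct)$ for some $C$. This family includes:

- the **greedy rule**, with $\nu=0$ and $\epsilon_t=0$;
- **Thompson sampling**, with $\nu=1$ and $\epsilon_t=0$;
- **FRONT without force pulls**, with $\nu=0$ and the rate $\epsilon_t=\log t/(10\sqrt t)$ used in its simulations.

Let $\mathcal R(T)$ be the random sum in (1), restricted to rounds without a coin toss. Coin rounds add a term of order $\sum_{t\le T}\epsilon_t$ to $R_2(T)$. For the first two policies, $R_2(T)=\mathbb E_\theta\mathcal R(T)$.

## 3 Theory

### 3.1 Information about the Interference Effect

The following assumptions hold throughout.

**Assumption 1 (Boundedness and noise).** The features are bounded. The errors $e_t$ are i.i.d. $\mathcal N(0,1)$ and independent of the contexts and the policy's randomization.

**Assumption 2 (Overlap and margin).** Let $q(b,\omega)=\Pr(\phi^\top b+\omega\ge0)$. On a neighborhood of $\{b\in\mathcal D,\ |\omega|\le(\Gamma+1)\sup_t\zeta_t\}$, the function $q$ is $C^2$ with $\partial_\omega q>0$. There, both $\mathbb E[\phi\phi^\top\mathbb I\{\phi^\top b+\omega\ge0\}]$ and $\mathbb E[\phi\phi^\top\mathbb I\{\phi^\top b+\omega<0\}]$ are positive definite.

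For example, take $\phi=(1,x)$ with $x$ uniform on $[-1,1]$, and let $\mathcal D$ be a rectangle with sufficiently large slopes. Assumption 2 makes the direct effect easy to learn, and so isolates the difficulty caused by interference.

Define
$$r=r(\alpha)=\min\Big\{\alpha,\ \frac{1+\alpha}3,\ 1-\frac\alpha2\Big\}.$$
The three terms are active on $(0,\frac12]$, $[\frac12,\frac45]$ and $[\frac45,1]$, respectively.

**Theorem 1 (Self-generated information).** *For all $\eta,D>0$ and all large $T$, uniformly over $\theta\in\Theta$,*
$$\mathbb P_\theta\Big(V_T\ge T^{-\eta}\max\Big\{\frac T{g(T)},\ \Big(\frac{T^2}{g(T)}\Big)^{1/3},\ \sqrt{g(T)}\Big\}\Big)\ge1-T^{-D}.$$
*Consequently $\hat\theta_T\to\theta$ almost surely, and $\sup_\Theta\mathbb E_\theta\mathcal R(T)\le T^{r+o(1)}$.*

Informally, each term has its own source. Random contexts give $\kappa_t$ a variance of order $1/g$, which yields $T/g$. Feedback occasionally amplifies a fluctuation from $g^{-1/2}$ to $V^{-1/2}$. This takes about $V^{3/2}\sqrt g$ rounds and doubles $V$, which yields the second term. Finally, when $V\ll\sqrt g$, the estimate moves faster than the window can follow. The feedback then overshoots and becomes unstable.

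### 3.2 Regret Analysis

#### 3.2.1 Typical Parameters

**Theorem 2 (Almost sure exponents).** *For Lebesgue-almost every $\theta\in\Theta$, the following hold $\mathbb P_\theta$-almost surely. A single entry is a limit, and a pair gives the lower and upper limits.*

| Window | $\log\mathcal R(T)/\log T$ | $\log V_T/\log T$ |
|---|---|---|
| $0<\alpha\le1/2$ | $\alpha$ | $1-\alpha$ |
| $1/2<\alpha<3/4$ | $1/2$ and $(1+\alpha)/3$ | $(2-\alpha)/3$ and $(1+\alpha)/3$ |
| $3/4<\alpha<1$ | $2-2\alpha$ | $2\alpha-1$ |
| $\alpha=1$ | $1/2$ | $1/2$ |

In the second row, learning alternates forever between stalls and bursts. In the third, the slow drift of $\zeta_t\gamma$ prevents stalls, provided $\gamma\ne0$. The upper regret exponent therefore jumps from $7/12$ to $1/2$ as $\alpha$ passes $3/4$.

In every row $V_T=o(T)$. Indeed, with an intercept, convergence of $\kappa_t$ makes the limiting Gram matrix singular. The $\sqrt T$-normality theorem of Xiang, Wang and Cai inverts that matrix, so it does not apply here. Their clipping condition at $\epsilon_t=\log t/(10\sqrt t)$ requires $V_t\ge c\sqrt t\log t$. In the second row this fails infinitely often.

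#### 3.2.2 Worst Case

**Theorem 3 (Exact worst-case exponent).** *For every $0<\alpha\le1$,*
$$\limsup_{T\to\infty}\frac{\log\sup_{\theta\in\Theta}\mathbb E_\theta\mathcal R(T)}{\log T}=r(\alpha).$$

The exponent does not depend on $\nu$, so posterior sampling does not improve it. For $3/4\le\alpha<1$, the hard parameters in our proof have $\gamma$ near zero.

Xiang, Wang and Cai also consider the immediate regret $R_1(T)$, which counts only rewards realized by time $T$. It satisfies
$$R_2(T)-R_1(T)=\gamma\sum_{t\le T}\sum_{s>T}w_{st}\,\mathbb E_\theta(a_t^*-a_t).$$
Only $O(g(T))$ values of $t$ contribute, so Theorem 1 bounds the absolute difference by $T^{\alpha-(1-r)/2+o(1)}$. This exponent is below $r$ when $\alpha<4/5$. In that range, Theorem 3 also holds for $R_1$ under the greedy rule and Thompson sampling.

## 4 Discussions

### 4.1 Practical Strategies

The excess over $\sqrt T$ is avoidable. It suffices to perturb the threshold slowly, as is standard in pricing (Keskin and Zeevi, 2014; den Boer and Keskin, 2022). We record this for comparison.

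**Proposition 4 (Persistent perturbations).** *Let $1/2<\alpha<1$. On each dyadic epoch $(n,2n]$, use (2) without coin tosses, with $\tilde\Delta_t=\hat\Delta_n$ and $\tilde\gamma_t=\hat\gamma_n\pm n^{-1/4}$. Take the signs $+,-,+$ on the three thirds of the epoch. Then $\sup_\Theta R_2(T)\le T^{1/2+o(1)}$.*

Thus the greedy rule and Thompson sampling are polynomially suboptimal for every $1/2<\alpha<1$.

### 4.2 Conclusions and Future Work

Under our assumptions, foresighted learning needs no force pulls for consistency, and its worst window is $t^{4/5}$. The results are asymptotic and concern exponents, so the gaps may be hard to see at moderate horizons. The proofs use Gaussian noise, overlap, ridge estimation with projection, and equal weights. Other weight profiles remain open. So do the almost sure exponents at $\alpha=3/4$, and whether the upper limit in Theorem 3 is always a limit.

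# Appendix

Section A proves the main results, using three lemmas proved in Section B.

At scale $n$, we write $A\lesssim B$ or $A=\tilde O(B)$ for $|A|\le B\log^Cn$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Replacing $n$ by a fixed power of $n$ changes neither notion.

Let $\mathcal H_t$ be the history. Let $\mathbb Q$ be the joint law of the parameter and the data when $\theta\sim\mathcal N(0,I)$. Write
$$m_t=\hat\gamma_t,\quad \tau_t=1/V_t,\quad p_t=\Pr(a_t=1\mid\mathcal H_{t-1}),\quad \bar\kappa_t=\frac1t\sum_{j\le t}\kappa_j,\quad S_t=\sum_{j\le t}(\kappa_j-\bar\kappa_t)^2 .$$
Let $\iota$ have ones in the two intercept coordinates and zeros elsewhere, so that $u_t^\top\iota=1$. Set
$$G_t=I+\sum_{j\le t}u_ju_j^\top,\qquad k_t=G_t^{-1}\sum_{j\le t}u_j\kappa_j,\qquad \xi_t=\kappa_t\iota-k_{t-1},\qquad X_t=u_t^\top\xi_t .$$
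The least squares recursions give
$$V_t-V_{t-1}=\frac{X_t^2}{1+u_t^\top G_{t-1}^{-1}u_t}\asymp X_t^2,\qquad k_t-k_{t-1}=G_t^{-1}u_tX_t.\tag{3}$$

By Assumption 2 and compactness, $\mathbb E(u_tu_t^\top\mid\mathcal H_{t-1})\succeq cI$. Hence $c\le p_t\le1-c$ and
$$\mathbb E(X_t^2\mid\mathcal H_{t-1})\ge c|\xi_t|^2.\tag{4}$$
Also, two threshold rules $(b,\omega)$ and $(b',\omega')$ disagree with probability at most $C(|b-b'|+|\omega-\omega'|)$.

Integral comparison gives $\zeta_t=\zeta^\circ(t)+O(1/g(t))$, where $\zeta^\circ(t)=\int_t^s dx/(\rho x^\alpha)$ and $s-\rho s^\alpha=t$. For $\alpha=1$, $\zeta^\circ$ is constant. For $\alpha<1$, it equals $\{1-(1-y)^{1-\alpha}\}/\{(1-\alpha)y\}$ with $y=\rho s^{\alpha-1}$. It is therefore decreasing, and
$$\zeta^\circ(t)=1+(\alpha\rho/2+o(1))t^{\alpha-1},\qquad |(\zeta^\circ)'(t)|\le Ct^{\alpha-2}.\tag{5}$$
Put $\zeta_\infty=\lim\zeta_t$ and $\kappa^*=q(\Delta,\zeta_\infty\gamma)$.

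## A Proof of Main Results

### A.1 Theorem 1 (Self-generated information)

By Lemma 1 we may work under $\mathbb Q$. A path is *regular* as long as it satisfies the estimates of Lemma 2. Once a further estimate on the past has been proved w.o.p., we add it to the definition.

We repeatedly use a Chernoff bound for successive trials. If $J$ trials each succeed with conditional probability at least $p$, and $Jp\ge\log^2n$, then w.o.p. at least $Jp/2$ succeed. A trial counts as a success if regularity has failed by its end.

All episodes below lie in $[n,2n]$. Their starting time is $s$, probabilities are conditional on $\mathcal H_s$, and $g=g(s)\asymp n^\alpha$. Let $q_i$ be as in Lemma 2(f). Define the $\mathcal H_s$-measurable forecast $\hat\kappa_j$ by replacing each $a_i$ with $i>s$ in $\kappa_j$ by $q_i(m_s,\tau_s)$. For $j-s=o(g)$,
$$\kappa_j=\hat\kappa_j+\frac1{g(j)}\sum_{s<i<j}(a_i-p_i)+\frac1{g(j)}\sum_{s<i<j}\{p_i-q_i(m_s,\tau_s)\}.\tag{6}$$

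**Step 1: Delay gives the term $\sqrt g$.**

Fix a small $\delta>0$ and use episodes of length $\lfloor g(n)n^{-3\delta/2}\rfloor$. Suppose that $v=V_s\le n^{-3\delta}\sqrt g$. Let $\sigma$ be the first time at which regularity fails or, at an integer time, $V>(1+n^{-\delta})v$.

*Claim: for every small $\eta>0$, $\sigma$ falls within the episode with probability at least $n^{-8\eta}$.*

There are at least $cn^{3\delta/2}$ episodes, whereas $V_{2n}\le Cn$ permits only $O(n^\delta\log n)$ such increases. Taking $8\eta<\delta/2$, the claim shows that w.o.p. some episode starts with $V_s>n^{-3\delta}\sqrt g$. So it suffices to prove the claim.

*(a) Reduction to an oscillator.* Put
$$\mu=\partial_mq_s(m_s,\tau_s),\qquad h=\Big(\frac{gv}{\sqrt2\mu}\Big)^{2/3},\qquad \lambda=\frac{\mu h}g=\frac v{\sqrt{2h}} .$$
Then $cg^{2/3}\le h\lesssim n^{-2\delta}g$. Measure time from $s$ in units of $h$. We only use rescaled times $x\lesssim1$, which all lie within the episode. With the interpolation of Lemma 1, define
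$$W(x)=m_{s+hx}-m_s,\qquad W^*(x)=\sup_{y\le x}|W(y)|,\qquad K(x)=\int_0^xW(y)\,dy.$$
For $j=\lceil s+hx\rceil$, define
$$f(x)=\frac{\hat\kappa_j\iota-k_s}{\lambda},\qquad M(x)=\frac1{\lambda g(j)}\sum_{s<i<j}(a_i-p_i).$$
The function $f$ is known at time $s$.

The value of $V$ barely overshoots at $\sigma$. Indeed, apply Lemma 2(b) to the $\lfloor\sqrt g\rfloor$ rounds before $j$. Since $\kappa$ and $k$ change by $O(1/g)$ per round, this gives $|\xi_j|^2\lesssim V_{j-1}/\sqrt g$.

There is consequently a $\delta'>0$, depending only on $\alpha$ and $\delta$, such that up to $\sigma$ we have $V_j/v=1+O(n^{-\delta'})$, $W^*\le n^{-\delta'}$, $|M|\lesssim h^{-1/2}$ and
$$\xi_j/\lambda=f+(K+M)\iota+O\big(n^{-\delta'}(W^*+h^{-1/2})\big).\tag{7}$$
To obtain (7) from (6), note that $\langle W\rangle_x=\tau_s-\tau_{s+hx}\lesssim W^{*2}+n^{-4}$ by Lemma 2(d). There are four errors.

- By Lemma 2(f), $p_i-q_i(m_s,\tau_s)=\mu(m_{i-1}-m_s)+\tilde O(n^{-1/2}+W^{*2}+|\zeta_i-\zeta_s|W^*)$. Here $n^{-1/2}\lesssim n^{-\delta}h^{-1/2}$.
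- Both $g(j)/g-1$ and $\zeta_i-\zeta_s$ are $\tilde O(h/n+1/g)$.
- Replacing the Riemann sum by $K$ costs $\tilde O(h^{-1/2}W^*+n^{-2})$, by Lemma 2(d) and Cauchy–Schwarz.
- By Lemma 2(a), $|k_{j-1}-k_s|/\lambda\lesssim(h/n)(W^*+n^{-2})$.

By (3), $d\langle W\rangle=\frac12(1+O(n^{-\delta'}))(X_j/\lambda)^2dx$. Since $u_j^\top\iota=1$, we obtain
$$dK=W\,dx,\qquad d\langle W\rangle=\tfrac12(K+\varrho)^2dx,\qquad |\varrho|\lesssim|f|+h^{-1/2}+n^{-\delta'}W^*.\tag{8}$$
With $\varrho=0$, this is the white-noise Schrödinger equation at zero energy, whose instability is classical (Halperin, 1965; see Dumaz and Labbé, 2022). We need a version that tolerates the forcing $f$. We prove it using the quadratic form
$$N=U^2+W^2,\qquad U=K+W.$$

Let $L=\log^3n$ and $\Phi(x)^2=h^{-1}+\int_0^x|f|^2$. This function is nondecreasing and lies between two fixed powers of $n$. Hence some $x_0\in[L,L\log^2n]$ satisfies $\Phi(x_0+L)\le2\Phi(x_0)$. Write $\Phi=\Phi(x_0+L)$, and take $\eta<\delta'/4$.

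*(b) The oscillator rises above the forcing.* Let $A_0=n^\eta\Phi$ and $x_1=x_0+\log^2n$. Let $\sigma_0$ be the earlier of $\sigma$ and the first time that $N=A_0^2$. We show that $\mathbb Q(\sigma_0\le x_1)\ge n^{-5\eta}$.

Suppose not. Let $\bar W$ and $\bar M$ be the martingales stopped at $\sigma_0$, and put $\bar K=\int\bar W$ and $\mathcal E(x)=\mathbb E\bar W(x)^2$. Whether round $j$ begins before $\sigma_0$ is determined by $\mathcal H_{j-1}$. Thus (4) and (7) give, for $x\le x_1$,
$$\mathcal E(x)\ge c\int_0^x\mathbb E|f+(\bar K+\bar M)\iota|^2-\tilde O(n^{-3\eta}\Phi^2).$$
The last term covers the error in (7). It also covers completing the interrupted round and extending the integral beyond $\sigma_0$. Each of these costs $\tilde O(A_0^2)$ on an event of probability below $n^{-5\eta}$.

The cross terms vanish, because $\bar W$ and $\bar M$ are centered martingales, the first continuous and the second of finite variation. For $x\ge1$ we have $\mathbb E\bar M(x)^2\ge c/h$. Also $\bar K(x)=\int_0^x(x-y)\,d\bar W(y)$, so $\mathbb E\bar K(x)^2\ge\mathcal E(x-1)$. Therefore
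$$\mathcal E(x)\ge c\Phi^2+c\int_0^{x-1}\mathcal E\qquad(x_0\le x\le x_1).$$
It follows that $\Phi^2+\int_0^x\mathcal E$ is multiplied by at least $1+c$ every two time units. Over $\log^2n$ units, this contradicts $\mathcal E\le n^{2\eta}\Phi^2$.

*(c) The oscillator keeps growing.* Suppose that $N$ has just reached $A^2$ for the first time, where $A\ge A_0$. We show that, with conditional probability at least $n^{-3\eta^2}$, either $N$ reaches $n^{2\eta}A^2$ or $\sigma$ occurs within $\log^2n$ further units.

When $\varrho=0$, Itô's formula shows that $N$ has drift
$$2UW+(U-W)^2=N,$$
and variance rate $2(U^2-W^2)^2\le2N^2$. Hence $\Psi=(1+N/A^2)^\eta-1$ has drift at least
$$\eta^2(\Psi+1)\frac N{N+A^2}\ge\eta^2\Psi .$$
A nonzero $\varrho$ changes this drift by at most $C(\Psi+1)(|\varrho|/A+\varrho^2/A^2)$. Before stopping, $\Psi+1\le2n^{2\eta^2}$, and (8) gives $\int\varrho^2\lesssim n^{-2\eta}A^2$. The integrated change is therefore $o(1)$.

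Let $\varphi(x)$ be the expectation of the stopped $\Psi$ after $x$ further units. If the stopping probability were below $n^{-3\eta^2}$, then
$$\varphi(x)\ge2^\eta-1-o(1)+\eta^2\int_0^x\varphi\qquad(x\le\log^2n).$$
Gronwall's inequality would contradict $\varphi\le2n^{2\eta^2}$.

Now apply (b) once and (c) $\lceil1/(2\eta)\rceil$ times. These stages end before $x_0+L$. Since $A_0\ge n^{-1/2}$, the last target exceeds one, while $N<1$ up to $\sigma$. So $\sigma$ occurs with probability at least $n^{-8\eta}$, which proves the claim.

**Step 2: Random contexts give the term $T/g$.**

We show that for every small $\eta>0$, w.o.p.,
$$V_t-V_s\gtrsim n^{-\eta}(t-s)/g\qquad(n\le s<t\le2n,\ t-s\ge g).\tag{9}$$
By Step 1 at scale $n/2$, we may assume that $V_s\ge n^{-\eta}\sqrt g$. Use episodes of length $h=\lfloor g(n)n^{-\eta}\rfloor$. Let $k$ be the first coordinate of $k_s$, and set
$$Z=\sum_{s<j\le s+h}\Big(\hat\kappa_j-k+\frac1{g(j)}\sum_{s<i<j}(a_i-p_i)\Big)^2 .$$
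Then $\mathbb EZ\asymp\sum_j(\hat\kappa_j-k)^2+h^2/g^2$, and Burkholder's inequality gives $\mathbb EZ^2\le C(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge ch^2/g^2$ with probability at least $c$.

On that event, suppose that $V_{s+h}-V_s\le h^2/g^2$. Then $m$ oscillates by $\tilde O(g^{-1/2})$. The last term of (6) is thus $\tilde O(hg^{-3/2})=o(\sqrt h/g)$, so $\sum_j(\kappa_j-k)^2\ge ch^2/g^2$. Lemma 2(b) gives $V_{s+h}-V_s\gtrsim h^2/g^2$.

Each episode therefore gains $\gtrsim h^2/g^2$ with probability at least $c$. The Chernoff bound proves (9).

**Step 3: Rare excursions give the term $(T^2/g)^{1/3}$.**

This term matters only for $1/2<\alpha<4/5$. Fix a small $\delta$ and a much smaller $\eta$. For each dyadic $v$ with $n^{-\eta}\sqrt g\le v\le n^{(2-\alpha)/3-\delta}$, put
$$H=\lceil n^{6\eta}v^2\rceil,\qquad \ell_i=2^in^{2\eta}g(n)^{-1/2},\qquad J=\min\{i:\ell_i\ge n^\eta v^{-1/2}\}.$$
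An episode consists of $J+1$ blocks of length $H\gg g$. We show that if $V_s\in[v,2v)$, then $V$ reaches $2v$ in the episode with probability at least $\sqrt{v/g}$.

While $V<2v$, Lemma 2(a) and (5) give
$$|k_j-k_s|\lesssim\sqrt{Hv}/n\lesssim g^{-1/2},\qquad |\zeta_j-\zeta_s|\lesssim Hn^{\alpha-2}+1/g\lesssim g^{-1/2}.$$
The second bound uses $\alpha<4/5$. Hence $p_j=\bar q(m_{j-1})+\tilde O(n^\eta g^{-1/2})$, where $\bar q=q_s(\cdot,0)$. Assume that $\bar q(m_s)$ is at least the first coordinate of $k_s$. Otherwise reverse the signs below.

Write $m_t-m_s=B(\tau_s-\tau_t)$ as in Lemma 1. Consider the event that:

- $B$ hits $\ell_0$ before $-\ell_0$;
- for each $i<J$, after first hitting $\ell_i$, it hits $\ell_{i+1}$ before $\ell_i/\log n$.

By gambler's ruin and $J=O(\log n)$, this event has probability at least $c2^{-J}\ge\sqrt{v/g}$. Suppose that it occurs, the path stays regular, and $V<2v$ throughout the episode.

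In the first block, (9) advances the clock $\tau_s-\tau_t$ by $\gtrsim n^\eta\ell_0^2$. By Lemma 2(d), $m-m_s$ reaches $\ell_0$.

Next suppose that it has reached $\ell_i$ before some block, but has not reached $\ell_{i+1}$ by the end of that block. Throughout the block it lies in $[\ell_i/\log n,2\ell_i]$. On the second half, $\kappa_j$ then exceeds the first coordinate of $k_s$ by $\gtrsim\ell_i$. By Lemma 2(b), $V$ gains $\gtrsim H\ell_i^2$, so the clock advances by $\gtrsim n^{6\eta}\ell_i^2$. This contradicts Lemma 2(d).

Thus $m-m_s$ reaches $\ell_J\ge n^\eta v^{-1/2}$. This also contradicts Lemma 2(d), since $\tau_s\le1/v$. The stated probability bound follows.

Consequently, w.o.p. the time spent with $V\in[v,2v)$ is
$$\tilde O(H\sqrt{g/v})=\tilde O(n^{1+6\eta-3\delta/2}).$$
The sum over dyadic $v$ is less than $n$, so $V_{2n}\ge n^{(2-\alpha)/3-\delta}$.

**Step 4: Conclusion.**

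The three bounds imply, w.o.p.,
$$V_t\ge n^{-\eta}t^{1-r}\qquad\text{for all }t\le n,\tag{10}$$
since the case $t\le n^\eta$ is trivial. Lemma 1 transfers this to $\mathbb P_\theta$, uniformly over $\Theta$. Consistency follows from Lemmas 1 and 2(c) and Borel–Cantelli. The regret bound follows from Lemma 3(i) and $\mathcal R(T)\le CT$. ∎

### A.2 Persistence of Stalls

The lower bounds require a converse: the information stays nearly constant until Theorem 1 forces it to grow. Without delay or noise, Kaji, Kandori and Yamamoto (2026) show that the gap between the action and its running mean contracts. The next result quantifies how long this contraction survives both.

**Proposition 5 (Stalls).** *Let $1/2<\alpha<1$. Fix $C_0,\delta>0$, and let $\eta>0$ be sufficiently small. Suppose that $v\ge T^{1-r+\delta}$ and $v^2\le s\le T$, with $s$ dyadic. Let $E_0=\{V_{s/4}\ge v\}$, intersected with $\{|m_{s/4}|\le v^{-1/2}\log^{C_0}T\}$ if $\alpha\ge3/4$. For large $T$, on $E_0$,*
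$$\mathbb Q\big(\text{regular up to }T,\ V_s\le v\log^{C_0}T,\ V_T>T^{3\eta}v\ \big|\ \mathcal H_{s/4}\big)\le T^{-\eta}.$$

*Proof.* Regularity now includes (10). Stop when it fails or when $V>T^{3\eta}v$.

**Step 1: Error scales.** For $t\ge s/4$ we have $|\psi(m_t)|\le\gamma_*$, where $\gamma_*=\Gamma+1$ if $\alpha<3/4$, and $\gamma_*=\tilde O(v^{-1/2})$ otherwise. Put $\chi_t=t^{-\alpha/2}+\gamma_*t^{2\alpha-2}$, so that $\chi_t\ge\max\{1/v,t^{-1/2}\}$.

Recall that $1-r=\max\{(2-\alpha)/3,\alpha/2\}$ and $v^2/4\le t\le T$. Hence, for some $\delta'>0$ independent of $\eta$,
$$\frac{\sqrt{g(t)}}v+\frac{g(t)}t\le T^{-2\delta'},\qquad \gamma_*t^{\alpha-1}+\chi_t+\frac{t\chi_t}{v^2}\le T^{-2\delta'}v^{-1/2}.\tag{11}$$
Take $\eta<\delta'/4$.

In Lemma 2(e), let $u$ be the mean of the feature vector $u_j$ under the threshold rule $(\Pi\hat\Delta_t,\psi(m_t))$. Then $|\bar u_j-u|\lesssim V_{j-1}^{-1/2}+\gamma_*j^{\alpha-1}$. By (10) and $\gamma_*^2t^{2\alpha-1}\lesssim t^r$, the squares sum to $\tilde O(T^\eta t^r)$. Since $V_t\le2T^{3\eta}\sqrt t$ and $r+\alpha<3/2$, for small $\eta$ we get
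$$|k_t-\bar\kappa_t\iota|\lesssim T^{2\eta}t^{r/2-3/4}\le\chi_t .$$
Thus $D_t=\kappa_t-\bar\kappa_{t-1}$ satisfies $X_t=D_t+\tilde O(\chi_t)$.

**Step 2: The delay is negligible.** Let $t'$ be the largest power of two strictly below $t$. Define
$$\bar q_t(m)=q(\Pi\hat\Delta_{t'},\zeta^\circ(t)\psi(m)),\qquad Y_t=\bar q_t(m_t)-\bar\kappa_t .$$
Fix $t\ge s/2$ and a bounded integer $i$. Let $d_i$ be the maximum of $|D_j|$ over $t-ig(t)\le j\le t$.

Over the preceding $(i+1)g(t)$ rounds, $m$ oscillates by $\tilde O(\sqrt{g(t)}(d_{i+1}+\chi_t)/v)$, and $\bar\kappa$ by $O(g(t)d_{i+1}/t)$. Lemma 2(a,f) and (11) therefore give
$$|D_j-Y_{t-1}|\le T^{-\delta'}d_{i+1}+\tilde O(\chi_t)\qquad(t-ig(t)\le j\le t).$$
Iterating $\lceil1/\delta'\rceil$ times and using $|D_j|\le1$ yields $d_2\le2|Y_{t-1}|+\tilde O(\chi_t)$. Hence
$$|D_t-Y_{t-1}|\le2T^{-\delta'}|Y_{t-1}|+\tilde O(\chi_t).\tag{12}$$

**Step 3: A maximal inequality.** We have the exact identity
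$$tY_t-(t-1)Y_{t-1}=t\{\bar q_t(m_t)-\bar q_t(m_{t-1})\}+t(\bar q_t-\bar q_{t-1})(m_{t-1})+(Y_{t-1}-D_t).$$
Put $F_t=t\sqrt{Y_t^2+\chi_t^2}$.

Given $\mathcal H_{t-1}$ and $u_t$, the first term on the right is a centered Gaussian variable plus $O(t(m_t-m_{t-1})^2)$. By (3) and (12), the Gaussian has standard deviation $\tilde O(F_{t-1}/v)$. The function $\sqrt{z^2+b^2}$ is 1-Lipschitz in each argument, and its second derivative in $z$ is $b^2/(z^2+b^2)^{3/2}$. So the Gaussian raises the mean of $F$ by $\tilde O(t\chi_t/v^2)$. Here increments larger than $F_{t-1}/2$ contribute less than any power of $1/T$.

The second term is $O(\gamma_*t^{\alpha-1})$, plus $\tilde O(\sqrt t)$ when $t-1$ is dyadic. The third is controlled by (12). Altogether,
$$\mathbb E(F_t\mid\mathcal H_{t-1})\le\Big(1+\frac{CT^{-\delta'}}t\Big)F_{t-1}+\tilde O\big(T^{-2\delta'}v^{-1/2}+\sqrt t\,\mathbb I\{t-1\text{ dyadic}\}\big)+Ct\,\mathbb E(\tau_{t-1}-\tau_t\mid\mathcal H_{t-1}).$$
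The product of the multipliers is bounded. The additive terms up to time $t$ have expected sum $\tilde O(tT^{-2\delta'}v^{-1/2})$.

Start at the first $t\in[s/2,s)$ with $|Y_t|\le(\sqrt{v/s}+\chi_s)\log^CT$. For a suitable $C$, such a time exists whenever $V_s\le v\log^{C_0}T$, by (3) and (12). Apply optional stopping and Markov's inequality at each dyadic horizon. With conditional probability at least $1-T^{-\eta}$, until the process stops,
$$|Y_t|\lesssim T^\eta\big(\sqrt{vs}/t+T^{-\delta'}v^{-1/2}\big).\tag{13}$$

**Step 4: The information stays small.** Let $t_1=\max\{s,\lceil T^{8\eta}v^2\rceil\}$. Summing squares in (13) gives $V_t\lesssim T^{2\eta}v$ for $t\le t_1$.

For $t\ge t_1$, (12) and (13) give $|Y_t|+|D_{t+1}|\lesssim T^{-3\eta}v^{-1/2}$. Since $\bar\kappa_t-\bar\kappa_{t-1}=D_t/t$, the oscillation of $\bar q_t(m_t)$ obeys the same bound. By (11) and $\bar q_t'\gtrsim1$, so does the oscillation of $m_t$ over integer times. Within one round, $m$ oscillates by $\tilde O(1/v)$. Lemma 2(d) now gives
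$$\tau_{t_1}-\tau_t\lesssim T^{-6\eta}/v+v^{-2},$$
which is polynomially smaller than $\tau_{t_1}$. Thus $V_t\le2V_{t_1}$, and $V$ never reaches $T^{3\eta}v$. ∎

We next show that stalls do start. Let $1/2<\alpha<1$ and $\theta\in\Theta$, with $\gamma=0$ if $\alpha\ge3/4$. Call a dyadic pair $(s,v)$ a *plateau* if $v^2\le s$, $V_{s/4}\ge v$ and $V_s\le v\log^{C_0}n$. If $\alpha\ge3/4$, also require $|m_{s/4}|\le v^{-1/2}\log^{C_0}n$.

*For a suitable $C_0$, w.o.p. under $\mathbb P_\theta$ there is a plateau with $n\le s\le n^5$ and $n^{1/3}\le v\le2n^2$.*

Indeed, since $V_t\le t+3$, some power of four $s_0\in[n,n^2]$ satisfies $V_{4s_0}\le CV_{s_0}$. Choose dyadic $v$ with $v\le V_{s_0}<2v$. Then $v\ge n^{1/3}$ by (10). Let $s=\max\{4s_0,v^2\}$. If $s>4s_0$, Lemmas 2(c) and 3(ii) give
$$V_s\le3+CS_{4s_0}+C\sum_{2s_0<j\le s}(\kappa_j-\kappa^*)^2\lesssim v+s/v+s^{1-\alpha}+\gamma^2s^{2\alpha-1}\lesssim v .$$
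The bound on $m_{s/4}$ follows from Lemma 1.

Attach to each pair the horizon $T=\max\{s,\lfloor v^{1/(1-r+\delta)}\rfloor\}\in[n,n^6]$. On a regular path with this plateau,
$$V_T\le T^{1-r+2\delta},\tag{14}$$
except on the event bounded in Proposition 5. If $T=s$, then (14) holds with no exception.

### A.3 Theorem 2 (Almost sure exponents)

Work under $\mathbb Q$ on $\{\theta\in\Theta\}$. Fubini's theorem then gives the assertion for almost every $\theta$. Let $\underline v$ and $\bar v$ be the lower and upper limits of $\log V_t/\log t$. Theorem 1 gives $\underline v\ge1-r$. By Lemma 3, Borel–Cantelli along dyadic times, and monotonicity,
$$\frac{t^{1-o(1)}}{V_t}\le\mathcal R(t)\le t^{o(1)}\sum_{j<t}\frac1{V_j},\qquad V_t\le t^{o(1)}\big(\mathcal R(t)+t^{1-\alpha}+t^{2\alpha-1}\mathbb I\{\alpha<1\}\big).\tag{15}$$
In particular $\bar v<1$. Lemma 3(i) also gives $\bar\kappa_t\to\kappa^*$.

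Summing $|\bar\kappa_{2t}-\bar\kappa_t|\le\sqrt{S_{2t}/t}$ over dyadic times yields $|\bar\kappa_t-\kappa^*|\le t^{(\bar v-1)/2+o(1)}$. Comparing with Lemma 3(iii), we obtain
$$\underline v+\bar v\ge1.\tag{16}$$

**Case 1: $\alpha\le1/2$ or $\alpha=1$.** Here $r\le1-r$, so (15) gives $\bar v\le1-r$. Hence $V_t=t^{1-r+o(1)}$ and $\mathcal R(t)=t^{r+o(1)}$.

**Case 2: $1/2<\alpha<3/4$.** For each $n$ there are $O(\log^2n)$ possible plateaus. By Proposition 5 and Borel–Cantelli along dyadic $n$, (14) holds at arbitrarily large $T$. Letting $\delta\to0$ gives $\underline v=1-r$. By (15), the upper regret exponent is $r$ and $\bar v\le r$. By (16), $\bar v=r$.

Also (15) gives $t^{1-o(1)}\le\mathcal R(t)(\mathcal R(t)+\sqrt t)$, so the lower regret exponent is at least $1/2$. Conversely, choose $s\to\infty$ with $V_s=s^{r+o(1)}$, and put $t=\lceil s^{2r}\rceil$. Then
$$\mathcal R(t)\le t^{o(1)}(s^r+t/V_s)=t^{1/2+o(1)}.$$

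**Case 3: $3/4<\alpha<1$.** Almost surely $\gamma\ne0$. Choose $b$ with $2-2\alpha<b<1/2$. By (16), $\bar v\ge1/2$, so $V_s\ge s^b$ for arbitrarily large $s$.

For such $s$, the drift term in Lemma 3(ii) dominates both error terms on $[2s,4s]$. Hence $V_{4s}\gtrsim S_{4s}\ge c\gamma^2s^{2\alpha-1}$. In particular $V_{4s}\ge(4s)^b$, so the argument iterates and gives $\underline v\ge2\alpha-1$. Now (15) gives $V_t=t^{2\alpha-1+o(1)}$ and $\mathcal R(t)=t^{2-2\alpha+o(1)}$. ∎

### A.4 Theorem 3 (Exact worst-case exponent)

The upper bound is Theorem 1. For $\alpha<3/4$ or $\alpha=1$, a smaller exponent in expectation would contradict Theorem 2, by Markov's inequality and Borel–Cantelli along dyadic times.

Let $3/4\le\alpha<1$, and put $\mathbb Q_0=\mathbb Q(\cdot\mid\gamma=0)$. Choose a ball of radius $2r_0$ inside $\Theta$ whose center $\theta^0$ has last coordinate zero. By Section A.2 and (10), with $\mathbb Q_0$-probability at least $c$ there is a plateau with $|\hat\theta_s-\theta^0|\le r_0$.

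For one deterministic pair $(s,v)$, the corresponding event $E\in\mathcal H_s$ therefore has $\mathbb Q_0(E)\gtrsim1$. On $E$, Lemma 1 gives $d\mathbb Q_0/d\mathbb Q\le\sqrt{V_s}\lesssim\sqrt v$. Thus
$$\mathbb Q(E)\gtrsim v^{-1/2}.$$

Let $T$ be the horizon attached to $(s,v)$. On the event $E_0\supset E$ of Proposition 5, w.o.p. $|\gamma|\lesssim v^{-1/2}$. Hence $\mathbb Q(E_0)\lesssim v^{-1/2}$, and imposing (14) removes only $\tilde O(T^{-\eta}v^{-1/2})$ from $\mathbb Q(E)$.

On $E$, w.o.p. $\theta\in\Theta$. Applying Lemma 3(iii) conditionally on $\mathcal H_T$, with $3\eta<\delta$, gives
$$\mathbb Q\big(\theta\in\Theta,\ |\gamma|\le v^{-1/2}\log^Cn,\ \mathcal R(T)\ge T^{r-3\delta}\big)\gtrsim v^{-1/2}.$$
The parameters in this event have prior mass $\tilde O(v^{-1/2})$. So one of them satisfies $\mathbb E_\theta\mathcal R(T)\gtrsim T^{r-3\delta}$. Since $T\ge n$ is arbitrarily large and $\delta$ is arbitrary, the theorem follows. ∎

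### A.5 Proposition 4 (Persistent perturbations)

Lemmas 1 and 2(a)–(d) apply to this policy as well. The function $\zeta^\circ(t)\psi(m_n)$ is monotone in $t$. Hence the threshold shifts in the first third, or those in the last third, all exceed those in the middle third by $\gtrsim n^{-1/4}$.

We have $g=o(n)$, and $g^{-1/2}$ is polynomially smaller than $n^{-1/4}$. So w.o.p. the same separation holds for $\kappa_t$ on two sets of $cn$ rounds. Thus $V_{2n}\gtrsim S_{2n}\gtrsim\sqrt n$. In the next epoch the parameter error is $\tilde O(n^{-1/4})$, and the expected loss per round is $\tilde O(n^{-1/2})$. Sum over epochs. ∎

## B Auxiliary Lemmas

The first lemma is the Bayesian embedding of least squares (Sternby, 1977; Kumar, 1990), together with a change of measure.

**Lemma 1 (Gaussian embedding).** *Under $\mathbb Q$, the posterior of $\theta$ is $\mathcal N(\hat\theta_t,\Lambda_t^{-1})$. Interpolate $\tau$ linearly. On an enlarged space, $m$ extends to a continuous martingale such that, given $\mathcal H_s$,*
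$$m_t-m_s=B(\tau_s-\tau_t)\qquad(t\ge s)$$
*for a standard Brownian motion $B$.*

*Events in $\mathcal H_n$ that hold w.o.p. under $\mathbb Q$ do so under $\mathbb P_\theta$, uniformly over $\Theta$. Under either law, w.o.p. $\|\hat\theta_t-\theta\|_{\Lambda_t}\le\log n$ for all $t\le n$. Finally, $d\mathbb Q(\cdot\mid\gamma=0)/d\mathbb Q\le\sqrt{V_t}$ on $\mathcal H_t$.*

*Proof.* The posterior formula is Gaussian conjugacy. Given $\mathcal H_{t-1}$ and $u_t$, the increment $m_t-m_{t-1}$ is $\mathcal N(0,\tau_{t-1}-\tau_t)$. Reveal $u_t$ just after time $t-1$, fill in each round with an independent Brownian bridge, and apply the Dambis–Dubins–Schwarz theorem.

By Bayes' formula, on $\mathcal H_t$,
$$\frac{d\mathbb P_\theta}{d\mathbb Q}=\sqrt{\det\Lambda_t}\,\exp\Big\{\frac{|\theta|^2-\|\hat\theta_t-\theta\|_{\Lambda_t}^2}2\Big\},\qquad \frac{d\mathbb Q(\cdot\mid\gamma=0)}{d\mathbb Q}=\sqrt{V_t}\,e^{-V_tm_t^2/2}.$$
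The first ratio is at most $Cn^{d+1/2}$, which gives the transfer. Where the confidence bound fails, the ratio is at most $Cn^{d+1/2}e^{-\log^2n/2}$, which gives that bound under $\mathbb P_\theta$. Under $\mathbb Q$ it is a chi-square tail bound. ∎

**Lemma 2 (Regular paths).** *W.o.p. under $\mathbb Q$, the following hold for all $\log^4n\le s\le t\le n$.*

*(a) $G_t\succeq ctI$, $|k_t|\le C$, $|k_t-k_s|\le C\sqrt{(t-s)(V_t-V_s)}/s$, and $|\sum_{s<j\le t}(a_j-p_j)|\lesssim\sqrt{t-s}$.*

*(b) If $\log^3n\le t-s\le s$, then $\sum_{s<j\le t}|\kappa_j\iota-k_s|^2\lesssim V_t-V_s+g(s)^{-2}$.*

*(c) $S_t\lesssim V_t\le3+S_t$, $\|\Lambda_t^{-1}\|\le C/V_t$, $\|\mathrm{Cov}_{\mathbb Q}(\Delta\mid\mathcal H_t)\|\lesssim1/t$, and $|\hat\Delta_t-\hat\Delta_s|\lesssim s^{-1/2}$.*

*(d) $|m_t|\lesssim1$. The quantities $n^{-2}+\operatorname{osc}_{[s,t]}m$ and $n^{-2}+\sqrt{\tau_s-\tau_t}$ are each $\lesssim$ the other. Here $s$ and $t$ may be real.*

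*(e) With $\bar u_j=\mathbb E(u_j\mid\mathcal H_{j-1})$, every vector $u$ satisfies*
$$|k_t-\bar\kappa_t\iota|\lesssim t^{-1}\sqrt{V_t}\,\Big(1+\sum_{j\le t}|\bar u_j-u|^2\Big)^{1/2}.$$

*(f) Let $q_j(m,\tau)=\mathbb E_Z\,q(\Pi\hat\Delta_s,\zeta_j\psi(m+\nu\sqrt\tau Z))$, where $Z\sim\mathcal N(0,1)$. Then $p_{t+1}=q_{t+1}(m_t,\tau_t)+\tilde O(s^{-1/2})$. The derivatives $\partial_mq_j$, $\partial_m^2q_j$ and $\partial_\tau q_j$ are bounded, and $\partial_mq_j\gtrsim1$ for $|m|\lesssim1$.*

*Proof.* (a) Azuma's inequality, applied entrywise, gives the first and last assertions. The other two follow from $k_t^\top G_tk_t\le t$, from (3), and from Cauchy–Schwarz.

(b) For each dyadic $y\in[n^{-2},C]$, apply the multiplicative Chernoff bound to the adapted variables $X_j^2\mathbb I\{|\xi_j|\le y\}\le Cy^2$, using (4). Take a union bound, and choose $y$ comparable to $n^{-2}+\max|\xi_j|$. Over any interval this gives
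$$\sum X_j^2\ge c\sum|\xi_j|^2-C\big(\max|\xi_j|^2+n^{-4}\big)\log^2n .$$
The vector $\xi_j$ changes by $O(1/g(s))$ per round. Therefore
$$\max|\xi_j|^2\le C(\log n)^{-3}\sum|\xi_j|^2+\tilde O(g(s)^{-2}).$$
Absorb the first term and use (3). By (a), replacing $k_{j-1}$ by $k_s$ costs $O(V_t-V_s)$.

(c) The Schur complement formula gives $V_t=1+\min_k\{|k|^2+\sum_{j\le t}(\kappa_j-u_j^\top k)^2\}$. Taking $k=\bar\kappa_t\iota$ yields $V_t\le3+S_t$. Chaining (a) over dyadic blocks gives $|k_t-k_s|\lesssim\sqrt{V_t/s}$. Summing (b) over the same blocks then gives
$$2S_t+t|k_t-\bar\kappa_t\iota|^2=\sum_{j\le t}|\kappa_j\iota-k_t|^2\lesssim V_t .$$
Block inversion gives
$$\Lambda_t^{-1}=\operatorname{diag}(G_t^{-1},0)+V_t^{-1}(-k_t,1)(-k_t,1)^\top .$$
The map $(\beta_0,\beta_1)\mapsto\Delta$ annihilates $\iota$, so both matrix bounds follow. Lemma 1 then gives $|\hat\Delta_t-\Delta|\lesssim t^{-1/2}$.

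(d) It suffices to treat Brownian motion on $[0,1]$ and intervals with endpoints on a grid of mesh $n^{-6}$. The upper bound is the Gaussian maximal inequality. For the lower bound, divide an interval into $\lceil\log^2n\rceil$ equal parts. W.o.p. some increment exceeds its standard deviation. Take a union bound.

(e) Since $\sum_j(\kappa_j-\bar\kappa_t)=0$,
$$G_t(k_t-\bar\kappa_t\iota)=\sum_j(u_j-\bar u_j)(\kappa_j-\bar\kappa_t)+\sum_j(\bar u_j-u)(\kappa_j-\bar\kappa_t)-\bar\kappa_t\iota .$$
In the first sum, replace $\bar\kappa_t$ by a fixed point of a grid of mesh $1/n$. The sum becomes a martingale. Freedman's inequality, with a union bound over the grid and dyadic variance levels, bounds it by $\tilde O(\sqrt{1+S_t})$. Apply Cauchy–Schwarz to the second sum, and use (a) and (c).

(f) Use (c), the Lipschitz property of $q$ and $\Pi$, and $\epsilon_t\lesssim t^{-1/2}$. The derivative bounds follow from Assumption 2, the properties of $\psi$, and $\partial_\tau q_j=\frac12\nu^2\partial_m^2q_j$. ∎

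**Lemma 3 (Regret and information).**

*(i) W.o.p. under $\mathbb P_\theta$, uniformly over $\Theta$, for $t\le n$ we have $\mathcal R(t)\lesssim\sum_{j=0}^{t-1}1/V_j$ and*
$$V_t\le3+\sum_{j\le t}(\kappa_j-\kappa^*)^2\lesssim\mathcal R(t)+t^{1-\alpha}+\gamma^2t^{2\alpha-1}\mathbb I\{\alpha<1\}.$$

*(ii) If $\alpha<1$, then in the same sense, for $s\ge\log^4n$ and $2s\le j\le n$,*
$$\kappa_j=\kappa^*+(c_\theta+o(1))\gamma j^{\alpha-1}+\tilde O(V_s^{-1/2}+j^{-\alpha/2}),\qquad c_\theta=\tfrac12\alpha\rho\,\partial_\omega q(\Delta,\gamma)>0 .$$

*(iii) For small $\eta>0$ there is an event $\mathcal N_t$ with $\mathbb Q(\mathcal N_t\mid\mathcal H_t)\le Ct^{-\eta}$ such that, w.o.p. at scale $t$, on $\{\theta\in\Theta\}\setminus\mathcal N_t$,*
$$\mathcal R(t)\ge t^{1-3\eta}/V_t,\qquad |\bar\kappa_t-\kappa^*|\ge\tfrac12t^{-\eta}V_t^{-1/2}.$$

*Proof.* (i) Put $p_j^*=q(\Delta,\zeta_j\gamma)$, and let $l_j$ be the conditional mean of the $j$th summand of $\mathcal R$. By Assumption 2, $\Pr(|\phi^\top\Delta+\zeta_j\gamma|\le y)\le Cy$. So a parameter error $y$ costs at most $Cy^2$, and disagreeing with the oracle with probability $y$ costs at least $cy^2$. With Lemmas 1 and 2(c), this gives
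$$c(p_j-p_j^*)^2-C\epsilon_j^2\le l_j\lesssim1/V_{j-1}.$$
By Chernoff bounds, $\mathcal R(t)$ and $\sum_{j\le t}l_j$ agree up to constant factors and an additive $\tilde O(1)$. This proves the first bound, and also $\sum_{j\le t}(p_j-p_j^*)^2\lesssim1+\mathcal R(t)$.

For the second bound, write
$$\kappa_j-\kappa^*=\sum_iw_{ji}\{(a_i-p_i)+(p_i-p_i^*)+(p_i^*-\kappa^*)\}.$$
Use Lemma 2(a) for the first part. Use Jensen's inequality and $\sup_i\zeta_i<\infty$ for the second. Use the estimates on $\zeta_i$ for the third.

(ii) In the same decomposition, $|p_i-p_i^*|\lesssim V_s^{-1/2}$ throughout the window. Expand $p_i^*$ using (5).

(iii) This part is not used in Theorem 1. That theorem and (i) give $V_t\le t^{1-c}$ w.o.p. Let $\mathcal N_t$ be the event that $|\gamma|\le\Gamma$ and at least one of
$$\Big|\frac1t\sum_{j\le t}\{p_j-q(\Pi\hat\Delta_t,\zeta_j\gamma)\}\Big|,\qquad |\bar\kappa_t-q(\Pi\hat\Delta_t,\zeta_\infty\gamma)|$$
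is at most $t^{-\eta}V_t^{-1/2}$. Each condition confines $\gamma$ to an $\mathcal H_t$-measurable interval of length $Ct^{-\eta}V_t^{-1/2}$. The posterior density of $\gamma$ is at most $\sqrt{V_t}$, which gives the probability bound.

For $\theta\in\Theta$, replacing $\Pi\hat\Delta_t$ by $\Delta$ costs $\tilde O(t^{-1/2})$. This is negligible when $\eta<c/2$. Both conclusions follow, the first by Cauchy–Schwarz and $\sum_{j\le t}(p_j-p_j^*)^2\lesssim1+\mathcal R(t)$. ∎
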